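# A Short Analysis of Random Sampling for Hypergraph k-Way Cuts via a Linear Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Hatano, Fukunaga, Maehara, and Kawarabayashi on the probability that a near-minimum $k$-way cut of a hypergraph survives random contraction. Their argument has a gap when the cut is not exactly minimum, and the statement is false in three small parameter ranges. We prove the theorem in every other case and give counterexamples in those three. The proof is an induction on a linear potential, and the only tool in the inductive step is the tangent-line inequality. For every $k\ge4$, it also improves the exponent.

## 1 Introduction

Co-clustering groups the indices of a tensor along all of its orders at once. Hatano et al. (2017) reduced this task to finding a $k$-way cut of small weight in a hypergraph, and they searched for such a cut by contracting randomly sampled hyperedges. A minimum cut is often too unbalanced to be useful, so their method needs a guarantee for near-minimum cuts.

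Their main theorem (Theorem 1 in their paper) is such a guarantee. Consider a hypergraph with $n$ vertices and rank $m$, and a minimal $k$-way cut whose weight is at most $\alpha$ times the minimum. The theorem asserts that, if an explicit quantity $g(\alpha)\le 1$ is positive, the cut survives the contractions with probability
$$\Omega\bigl(g(\alpha)\,n^{-m(k-1)}\bigr).\tag{1}$$

For $\alpha=1$, their proof is correct and already short. For $\alpha>1$, it loses a factor $g(\alpha)<1$ in every iteration, but counts this factor only once in the final product. In fact, (1) is false when $\alpha k>m(k-1)$, so the theorem cannot be proved exactly as printed. For graphs with $\alpha>1$, the earlier routes to (1) that we know use the sunflower lemma and a differential-equation analysis of the contraction process.

We treat all ranks with one elementary argument. Our contributions are these:

1. We prove that the cut survives with probability $\Omega(g(\alpha)n^{-\alpha\beta})$, where $\beta=\max\{k,2k-4\}$. The hidden constant depends only on $m$ and $k$.
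2. We deduce (1) whenever $\alpha k\le m(k-1)$. This condition is automatic unless $(m,k)$ is $(2,2)$, $(2,3)$, or $(3,2)$.
3. We show that (1) is false whenever the condition fails.

Section 2 reviews earlier analyses and identifies the ideas that we borrow, and Section 3 fixes notation. Section 4 proves the survival bound. Section 5 derives (1) and gives the counterexamples.

## 2 Related work

Random contraction is due to Karger (1993), and Karger and Stein (1996) analyzed it for $k$-way cuts of graphs. Hatano et al. (2017) carried their averaging argument over to hypergraphs. We need that argument only for the last constantly many iterations, and we reprove it in Lemma 1.

Kogan and Krauthgamer (2015) obtained a rank-independent exponent for $k=2$, by an induction that solves a linear program in each step. Their observation that a larger hyperedge also removes more vertices appears in our Lemma 3. Bao, Wang, and Zhao (2025) extended their work to count near-minimum $k$-way cuts. Chandrasekaran, Chekuri, and Zhu (2026) recovered the case $k=2$ through polymatroids. Hypergraphs of unbounded rank are handled by different sampling rules (Fox, Panigrahi, and Zhang 2019; Chandrasekaran, Xu, and Yu 2021).

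The closest work is that of Gupta, Lee, and Li (2020) and Gupta, Harris, Lee, and Li (2022). The latter paper proves the optimal bound $\Omega(n^{-\alpha k})$ for graphs, which is stronger than ours when $m=2$ and $k\ge5$. It counts the 2-way cuts of small weight with the sunflower lemma. It then guesses a bound from a system of differential equations and verifies the guess by induction. Cong and Xu (2026) sharpened the resulting bound on the number of cuts.

From Gupta et al. (2022) we take the idea of tracking the small 2-way cuts that have enough weight outside the target cut. The weaker count that suffices here (Lemma 2) follows from a shortened form of the crossing argument of Gupta, Lee, and Li (2019). The ingredient that we believe to be new is the linear potential of Lemma 3, which reduces the analysis of the process to a single inequality.

## 3 Preliminary

Throughout, $G=(V,E)$ is a hypergraph with $n$ vertices and nonnegative hyperedge weights $w$, and $k$ is an integer with $2\le k\le n$. The *rank* $m\ge2$ is the largest size of a hyperedge of $G$. For $F\subseteq E$, we write $w(F)=\sum_{e\in F}w(e)$.

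For a partition $\mathcal U$ of $V$, let $\delta(\mathcal U)$ consist of the hyperedges that meet two or more parts. Let $\mathcal U/e$ be the partition obtained by merging all parts that meet $e$. For a nonempty set $S\subsetneq V$, put $\delta(S)=\delta(\{S,V\setminus S\})$ and $d(S)=w(\delta(S))$.

A set $F\subseteq E$ is a *$k$-way cut* if deleting it leaves $k$ or more components. It is *minimal* if no proper subset is a $k$-way cut. Let $W^*$ be the least weight of a $k$-way cut, so that
$$w(\delta(\mathcal U))\ge W^*\qquad\text{whenever }|\mathcal U|\ge k.\tag{2}$$
For $\alpha\ge1$, a $k$-way cut $F$ is *$\alpha$-minimum* if $w(F)\le\alpha W^*$.

For $j\ge k+m$, let
$$\epsilon_j=\binom{j-m}{k-1}\Big/\binom{j}{k-1}=\prod_{i=0}^{k-2}\Bigl(1-\frac m{j-i}\Bigr).$$
This is strictly increasing in $j$. Following Hatano et al., we set
$$\epsilon=\epsilon_{k+m},\qquad g(\alpha)=\alpha-\frac{\alpha-1}{\epsilon}.$$
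(Their paper also gives an expanded formula for $g$, which has a misprint; see Section 5.) Since $\epsilon$ decreases as $m$ grows, we have
$$\epsilon\le\frac6{(k+1)(k+2)}\le\frac12,\qquad\text{and}\qquad g(\alpha)>0\iff\alpha<\frac1{1-\epsilon}.\tag{3}$$

## 4 Random sampling algorithm for hypergraph k-way cut

### Algorithm

We describe the algorithm of Hatano et al. in terms of the partition whose parts are the vertices of the contracted hypergraph.

> **Algorithm 1**
>
> 1. Let $\mathcal U$ be the partition $\mathcal U_0$ of $V$ into singletons.
> 2. While $|\mathcal U|\ge k+m$, sample $e\in\delta(\mathcal U)$ with probability $w(e)/w(\delta(\mathcal U))$, and replace $\mathcal U$ by $\mathcal U/e$.
> 3. Output $\delta(\mathcal U)$.

A cut *survives* if it is contained in the output. If $W^*=0$, we also stop when no positive weight remains.

### Success probability of Algorithm 1

Fix $\alpha\ge1$ with $g(\alpha)>0$, and a minimal $\alpha$-minimum $k$-way cut $F$.

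Call a partition *safe* if each part lies within one component of $G-F$. The partition $\mathcal U_0$ is safe, and contracting a hyperedge outside $F$ preserves safety. By minimality, every hyperedge of $F$ meets at least two components of $G-F$. Hence $F\subseteq\delta(\mathcal U)$ for every safe $\mathcal U$.

Let $p(\mathcal U)$ be the probability that Step 2, started from $\mathcal U$, samples no hyperedge of $F$. Then $F$ survives with probability at least $p(\mathcal U_0)$.

If $W^*=0$, then $w(F)=0$ and $p(\mathcal U_0)=1$. Otherwise, we scale the weights so that
$$W^*=\beta:=\max\{k,2k-4\}.$$
Put $a=\alpha\beta$. Since $\alpha<2$ by (3), we have $w(F)\le a<4k$.

We begin with partitions that have a bounded number of parts.

**Lemma 1.** *For every integer $K\ge k+m$, there is $c=c(m,k,K)>0$ such that $p(\mathcal U)\ge c\,g(\alpha)$ for all safe $\mathcal U$ with $|\mathcal U|\le K$.*

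*Proof.* Suppose that the current partition $\mathcal U$ has $j\ge k+m$ parts. Keep $k-1$ uniformly chosen parts and merge the rest. Each hyperedge avoids the chosen parts with probability at least $\epsilon_j$, and in that case it is not cut. Taking expectations in (2) gives $W^*\le(1-\epsilon_j)\,w(\delta(\mathcal U))$. The next sample therefore misses $F$ with probability at least
$$q_j:=1-\alpha(1-\epsilon_j)=\epsilon\,g(\alpha)+\alpha(\epsilon_j-\epsilon)\in(0,1].$$
Each value of $j$ occurs at most once in a run. Thus a run that starts with at most $K$ parts avoids $F$ with probability at least
$$\prod_{j=k+m}^{K}q_j\ \ge\ g(\alpha)\cdot\epsilon\prod_{j=k+m+1}^{K}(\epsilon_j-\epsilon).\qquad\square$$

Call a nonempty set $S\subsetneq V$ *light* if $d(S)<2$. Light parts slow down the contraction, but few sets are light.

**Lemma 2.** *There are at most $2^kn$ light sets.*

*Proof.* Two sets $S$ and $T$ *cross* if the four *corners* $S\cap T$, $S\setminus T$, $T\setminus S$, and $V\setminus(S\cup T)$ are all nonempty. If no two light sets cross, then those that avoid a fixed vertex are pairwise nested or disjoint, so there are fewer than $2n$ of them. Adding their complements gives fewer than $4n\le 2^kn$ light sets in total. We may therefore assume that two light sets $S$ and $T$ cross. Then $k\ge3$, because no set is light when $k=2$.

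Suppose that $k=3$. Form four partitions into three parts, each by keeping one of $S$, $V\setminus S$, $T$, $V\setminus T$ whole and splitting its complement into two corners. A hyperedge in exactly one of $\delta(S)$ and $\delta(T)$ lies inside one of the four kept sets, so at most three of the partitions cut it. A hyperedge in both is cut at most four times, and a hyperedge in neither is never cut. The four weights thus sum to at most $3(d(S)+d(T))<12=4W^*$, which contradicts (2).

Suppose that $k\ge4$. Start with the partition into the four corners, which cuts weight less than $4$. As long as there are fewer than $k$ parts and some light set splits a part, refine the partition by that set. Each step adds at least one part and adds weight less than $2$. If we reached $k$ or more parts, the weight would be less than $4+2(k-4)=W^*$, contrary to (2). So we stop with fewer than $k$ parts, and every light set is a union of these parts. There are fewer than $2^k$ such unions. $\square$

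We now define the potential. Let $\mathcal L$ be the family of light sets $S$ with $w(\delta(S)\setminus F)\ge1+1/k$. Let $L(\mathcal U)$ be the number of members of $\mathcal L$ that are unions of parts of $\mathcal U$. Put
$$\Phi(\mathcal U)=|\mathcal U|+k\,L(\mathcal U)-b,\qquad\text{where } b=4mk^3.$$

**Lemma 3.** *If $|\mathcal U|\ge k$, then*
$$\sum_{e\in\delta(\mathcal U)\setminus F}w(e)\bigl(\Phi(\mathcal U)-\Phi(\mathcal U/e)\bigr)\ \ge\ \Phi(\mathcal U).$$

*Proof.* Write $L=L(\mathcal U)$, and let all sums over $e$ range over $\delta(\mathcal U)\setminus F$. Since a hyperedge meets at most $m$ parts,
$$\sum_{U\in\mathcal U}w(\delta(U)\cap F)\le m\,w(F)<4mk.\tag{4}$$

We first count the light parts. At most $L$ parts belong to $\mathcal L$. At most $k-2$ parts have $d(U)<k/(k-1)$, because $k-1$ such parts and the union of the others would violate (2). Every other light part satisfies
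$$w(\delta(U)\cap F)>\frac k{k-1}-\Bigl(1+\frac1k\Bigr)=\frac1{k(k-1)},$$
so by (4) there are at most $4mk^2(k-1)$ of them. Hence the number $h$ of parts with $d(U)\ge2$ satisfies
$$h\ge|\mathcal U|-L-k-4mk^2(k-1).$$

Contracting a hyperedge that meets $r\ge2$ parts lowers $|\mathcal U|$ by $r-1\ge r/2$. Using (4) again, we obtain
$$\sum_ew(e)\bigl(|\mathcal U|-|\mathcal U/e|\bigr)\ \ge\ \frac12\sum_{U\in\mathcal U}w(\delta(U)\setminus F)\ \ge\ h-2mk\ \ge\ |\mathcal U|-L-b.\tag{5}$$

Contraction creates no new union of parts. Moreover, a set $S$ counted by $L$ stops being a union of parts when any $e\in\delta(S)\setminus F$ is contracted. By the definition of $\mathcal L$,
$$\sum_ew(e)\bigl(L-L(\mathcal U/e)\bigr)\ \ge\ \Bigl(1+\frac1k\Bigr)L.\tag{6}$$
Adding $k$ times (6) to (5) proves the lemma. $\square$

**Theorem 1.** *Let $\alpha\ge1$ satisfy $g(\alpha)>0$, and let $\beta=\max\{k,2k-4\}$. Every minimal $\alpha$-minimum $k$-way cut survives Algorithm 1 with probability $\Omega(g(\alpha)\,n^{-\alpha\beta})$, where the hidden constant depends only on $m$ and $k$.*

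*Proof.* Take $c$ from Lemma 1 with $K=b+m$. That lemma settles the case $n\le b$. For larger $n$, we show by induction on $|\mathcal U|$ that
$$p(\mathcal U)\ge c\,g(\alpha)\,\Phi(\mathcal U)^{-a}\qquad\text{for every safe }\mathcal U\text{ with }|\mathcal U|>b.\tag{7}$$
These partitions have $\Phi(\mathcal U)\ge1$, so Lemma 1 gives (7) when $|\mathcal U|\le b+m$.

Let $|\mathcal U|>b+m$, and write $\Phi=\Phi(\mathcal U)$ and $W=w(\delta(\mathcal U))$. For each $e\in\delta(\mathcal U)\setminus F$, the partition $\mathcal U/e$ is safe and has more than $b$ parts. We apply the induction hypothesis, then the tangent-line inequality for the convex function $x^{-a}$, and then Lemma 3:
$$\begin{aligned}
\frac{p(\mathcal U)}{c\,g(\alpha)}
&\ge\sum_{e\in\delta(\mathcal U)\setminus F}\frac{w(e)}W\,\Phi(\mathcal U/e)^{-a}\\
&\ge\Phi^{-a}\sum_{e\in\delta(\mathcal U)\setminus F}\frac{w(e)}W\Bigl(1+a\,\frac{\Phi-\Phi(\mathcal U/e)}{\Phi}\Bigr)\\
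&\ge\Phi^{-a}\,\frac{W-w(F)+a}{W}\ \ge\ \Phi^{-a}.
\end{aligned}$$
This proves (7). Lemma 2 gives $\Phi(\mathcal U_0)\le(1+k2^k)n$, and $a<4k$. Therefore
$$p(\mathcal U_0)\ge c\,(1+k2^k)^{-4k}\,g(\alpha)\,n^{-\alpha\beta}.\qquad\square$$

Consequently, $O(n^{\alpha\beta}/g(\alpha))$ independent runs suffice for $F$ to survive at least once with constant probability. Hatano et al. illustrate their bound with $\alpha=1.05$, $m=3$, and $k=5$. For these values, Theorem 1 lowers the exponent from $12$ to $6.3$.

When $2\alpha\le m$, the bound (1) needs neither Lemma 2 nor the family $\mathcal L$. Scale the weights so that $W^*=2k-2$. Then at most $k-2$ parts are light by (2), so (5) holds with $L=0$. The same induction with $\Phi(\mathcal U)=|\mathcal U|-b$ gives the exponent $2\alpha(k-1)\le m(k-1)$.

## 5 Exact range of the original bound

### Deriving the bound

**Theorem 2.** *Fix $m,k\ge2$ and $\alpha\ge1$ with $g(\alpha)>0$. The bound (1) holds for all minimal $\alpha$-minimum $k$-way cuts in hypergraphs of rank $m$ if and only if $\alpha k\le m(k-1)$. This inequality fails exactly in the following cases:*

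- *$m=2$, $k=2$, and $1<\alpha<2$;*
- *$m=2$, $k=3$, and $4/3<\alpha<10/7$;*
- *$m=3$, $k=2$, and $3/2<\alpha<5/3$.*

*Proof.* Let $k\ge4$. Since $6(k-1)\le(k+1)(k+2)$, (3) gives $\epsilon\le1/(k-1)$, and hence $\alpha<(k-1)/(k-2)$. It follows that
$$\alpha k\le\alpha\beta=2\alpha(k-2)<2(k-1)\le m(k-1).$$
So the inequality holds, and Theorem 1 implies (1).

Let $k\le3$. Now $\beta=k$, so Theorem 1 implies (1) whenever the inequality holds. For $k=3$, (3) gives $\alpha<10/7$, and this is the exact range of $\alpha$ when $m=2$. For $k=2$, we have $\epsilon=2/(m+2)$, so the range is $\alpha<1+2/m$. Comparing these ranges with $\alpha k>m(k-1)$ yields the three listed cases.

It remains to refute (1) when $\alpha k>m(k-1)$. Take a cycle on $n$ vertices, with $n$ large. Give weight $\alpha$ to each edge in a set $F$ of $k$ edges, and give weight $1$ to the other edges. If $m=3$, add a hyperedge of weight zero on three vertices in one component of the cycle minus $F$. (By continuity, a sufficiently small positive weight also works.) Then $W^*=k$, and $F$ is a minimal $\alpha$-minimum $k$-way cut.

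If $j$ parts remain and no edge of $F$ has been sampled, then exactly $j-k$ cycle edges outside $F$ remain. So $F$ survives with probability
$$\prod_{j=k+m}^{n}\frac{j-k}{j-k+\alpha k}=\prod_{i=m}^{n-k}\Bigl(1+\frac{\alpha k}i\Bigr)^{-1}=\Theta(n^{-\alpha k})=o\bigl(n^{-m(k-1)}\bigr).\qquad\square$$

### The expanded formula for g

Our $g$ is the one that Hatano et al. define and use in their proof. It expands to $\alpha-\frac{\alpha-1}k\binom{m+k}{k-1}$, whereas their expansion has $\binom{m+k}{k}$ as the binomial coefficient. For $k\le m+1$, the printed expression is at most $g(\alpha)$, so our lower bounds hold for it as well.

For larger $k$, the printed expression cannot replace $g$ in general. Let $m=2$ and $k=4$. In the complete graph on six vertices, give weight $\tau=2^{-n}$ to two disjoint edges, and let $F$ consist of the other 13 edges, each of weight $1$. Attach $n-6$ pendant edges of weight $13$. Then $W^*\ge10$, and $F$ is minimal and $1.3$-minimum. The printed expression equals $0.175$. However, $F$ survives only if an edge of weight $\tau$ is sampled before every edge of $F$, which has probability at most $2\tau/13$.

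## 6 Conclusion

We proved the survival bound of Hatano et al. for all parameters at which it is true, and refuted it for the rest. The proof adds a multiple of the number of surviving light sets to the number of vertices. After a constant shift, this sum decreases at a rate at least equal to its own value, and convexity turns that fact into the probability bound.
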